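# Optimal rates for nonlinear composite problems under a Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study how fast a fully split primal-dual method can solve the nonconvex composite problem of Vũ and Papadimitriou [18]. Examples include low-rank semidefinite programming with an exact penalty, robust principal component analysis and nonlinear imaging.

**Problem 1.1** Let $\mathcal X,\mathcal Y$ be real Hilbert spaces and $b\in\mathcal Y$. Let $f$ on $\mathcal X$ and $g$ on $\mathcal Y$ be proper, lower semicontinuous and convex. Let $h\colon\mathcal X\to\mathbb R$ have an $L_h$-Lipschitz gradient, and let $c\colon\mathcal X\to\mathcal Y$ be differentiable. Solve
$$\min_{u\in\mathcal X}\ \varphi(u)=f(u)+h(u)+g(c(u)-b).\tag{1}$$

As in [18], $(u,v)$ is an *$\epsilon$-saddle point* if
$$c(u)-b\in\partial g^*(v)+B(0;\epsilon)\quad\text{and}\quad-\nabla c(u)^*v\in\nabla h(u)+\partial f(u)+B(0;\epsilon).\tag{2}$$
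The point $u$ is *stationary* if this holds with $\epsilon=0$ for some $v$.

**Assumption 1.2** There are positive constants $\kappa,M_c$ and a constant $\mu_c\ge0$ such that:

1. $\varphi$ is bounded below and $\mathrm{Im}(\partial g)\subset B(0;\kappa)$.
2. $\nabla c$ is $\mu_c$-Lipschitz, and $\|\nabla c\|\le M_c$ on a set $Z\supset\operatorname{dom}f$, where $Z$ is $\mathcal X$ or a closed ball.

Thus $g$ is $\kappa$-Lipschitz and $\operatorname{dom}g^*\subset B(0;\kappa)$. Fix a positive $L\ge L_h+\kappa\mu_c$ and a starting point $x_0\in\operatorname{dom}f$. The function $\varphi$ is $L$-weakly convex, with $\partial\varphi=\partial f+\nabla h+\nabla c^*\partial g(c(\cdot)-b)$.

Our faster rates need one of two further conditions. We say that $\varphi$ has *exponent $\theta$ at $\bar u$* if, for some $C_0,\eta>0$,
$$\varphi(u)-\varphi(\bar u)\le C_0\operatorname{dist}(0,\partial\varphi(u))^{1/\theta}\quad\text{whenever }\|u-\bar u\|<\eta,\ \varphi(u)<\varphi(\bar u)+\eta.\tag{3}$$
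For $\theta<1$ this is the Kurdyka–Łojasiewicz (KL) property with exponent $\theta$ [1]. The KL property with any concave desingularizing function $\phi$ implies (3) with $\theta=1$, because $t\phi'(t)\le\phi(t)$. The global form of the condition is
$$\varphi(u)-\inf\varphi\le C_0\operatorname{dist}(0,\partial\varphi(u))^{1/\theta}\quad\text{whenever }\varphi(u)\le\varphi(x_0).\tag{4}$$

## 2 Related Work and Contribution

Theorem 4.2 of [18] assumes the uniform regularity $\|\nabla c(u)^*y\|\ge\zeta\|y\|$. It states that the values converge, that strong cluster points are stationary, and that the least squared gradient mapping is $\mathcal O(1/(N\gamma_N))$. The smoothed composite term is assumed there to have a Lipschitz gradient, and our bound on $\nabla c$ is the usual sufficient condition for this. It gives steps $\gamma_N\asymp N^{-\alpha}$ with $\alpha>1/2$, so the resulting rate for (2) is slower than $N^{-1/4}$.

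Complexity of order $\epsilon^{-5/2}$ is now available for nonconvex-concave minimax problems [10, 9, 14, 19], and for (1) with $f=0$ by a single-loop augmented Lagrangian method [12]. This order is optimal for smooth minimax problems [14, 19]. The closest work to ours is that of Pan, Zheng and Li [14], who also determine the dependence on the initial gap.

A KL condition on the *dual* problem gives at best $\epsilon^{-2}$ in [11]. The KL analyses of ADMM and Lagrangian methods in [3, 4] rely on surjectivity or uniform regularity, and that of the prox-linear method in [15] relies on exact solutions of composite subproblems. To our knowledge, the complexity of (2) under a Łojasiewicz inequality for $\varphi$ alone has not been determined.

**Contribution:** For $\theta\ge1/2$, put
$$\nu(\theta)=\max\Big\{2-\frac2{6\theta-1},\ \frac52-\frac5{6\theta}\Big\}.\tag{5}$$
The first expression is the maximum for $\theta\le5/6$ and the second for $\theta\ge5/6$. We give one method that needs neither regularity nor knowledge of $\theta$. Under Assumption 1.2, it has the following complexities, with all inner steps counted.

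| Additional hypothesis | Steps to reach (2) |
|---|---|
| none | $o(\epsilon^{-5/2})$ on each instance |
| (4) with $\theta>1/2$ | $\mathcal O(\epsilon^{-\nu(\theta)})$, optimal among deterministic methods |
| KL property, compact initial sublevel set | $\mathcal O(\epsilon^{-5/3})$ on each instance |
| finite dimension, semialgebraic data, coercive $\varphi$ | $\mathcal O(\epsilon^{-3/2})$ on each instance |

The method retains the qualitative conclusions of [18]. Under (4) with $1/2<\theta<5/6$, its whole output sequence converges strongly.

Several tools are borrowed. The elementary step is Tseng's [17], analysed as in [16]. Tracking a doubly regularized saddle point follows [14], and the cost of one of our runs has the same order as the bounds there, including the gain for small gaps. The length estimate for semialgebraic data adapts the talweg argument of [6, 2]. The hard instances use zero-chains [5], lengthened by linear constraints as in [13, 14]. The new elements are the alternation of two smoothing schedules and the coupling of two chains that proves it optimal.

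## 3 Algorithm

Given a *centre* $x\in\mathcal X$ and $\beta>0$, equip $\mathcal X\times\mathcal Y$ with the norm $|(u,y)|_\beta^2=L\|u\|^2+\beta\|y\|^2$. Set $\Omega=Z\times B(0;\kappa)$, $\lambda=2\lceil3+M_c/\sqrt{L\beta}\rceil$ and
$$F(u,y)=\Big(\tfrac1L\big(\nabla h(u)+\nabla c(u)^*y\big)+2(u-x),\ \ y-\tfrac1\beta\big(c(u)-b\big)\Big).$$
An *elementary step* replaces $z=(u,y)$ by $z^+$, where
$$\begin{cases}\hat u=\operatorname{prox}_{f/(\lambda L)}(u-F_1(z)/\lambda)\\ \hat y=\operatorname{prox}_{g^*/(\lambda\beta)}(y-F_2(z)/\lambda)\\ e=\lambda(z-\hat z)+F(\hat z)-F(z),\qquad\hat z=(\hat u,\hat y)\\ z^+=\operatorname{proj}_\Omega(z-e/\lambda).\end{cases}$$
It uses each proximity operator once and evaluates $\nabla h$, $c$ and $\nabla c^*y$ twice.

**Run with accuracy $\epsilon\le\bar\epsilon:=\min\{1,L\kappa\}$.** Put
$$\rho=\frac{\epsilon}{12L},\qquad\beta_1=\frac{L\rho^2}{\kappa^2},\qquad\beta_j=\min\{j\beta_1,\bar\beta\}.$$
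The run is *flat* if $\bar\beta=\beta_1$ and *rising* if $\bar\beta=\epsilon/(2\kappa)$.

- **(a)** With $\beta=\beta_1$, start from $z=(\operatorname{proj}_Zx,0)$ and make elementary steps until $|e|_\beta\le\sqrt L\rho$. Set $z=\hat z$.
- **(b)** For $j=1,2,\dots$, set $\beta=\beta_j$ and make $5\lambda$ elementary steps, reaching $z=(u,y)$. If $\|u-x\|<3\rho$, go to (c). Otherwise make the *move* $x\leftarrow x+3\rho(u-x)/\|u-x\|$.
- **(c)** Make elementary steps until $|e|_\beta\le\sqrt L\rho$, and return $\hat z$.

**Main algorithm.** Set $x=x_0$. The centre is never reset. For $k=0,1,\dots$:

**Step 1: Descent step.** Perform flat runs with accuracies $\bar\epsilon,\bar\epsilon/2,\bar\epsilon/4,\dots$. Interrupt them after $2^k$ elementary steps in total.

**Step 2: Multiplier step.** Do the same with rising runs.

**Step 3: Output.** If a run of Step 2 was completed, let $(u_k,v_k)$ be the pair returned by the last such run, and let $\epsilon_k$ be its accuracy.

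We write $N_k=2^{k+2}-2$ for the number of elementary steps up to the end of round $k$.

## 4 Convergence Results

For $\beta\ge0$, define
$$g_\beta(w)=\max_y\big\{\langle w\mid y\rangle-g^*(y)-\tfrac\beta2\|y\|^2\big\},\qquad\varphi_\beta=f+h+g_\beta(c(\cdot)-b),$$
$$P_\beta(x)=\min_u\big\{\varphi_\beta(u)+L\|u-x\|^2\big\}.$$
The last objective is $L$-strongly convex, and we denote its minimizer by $u_{x,\beta}$.

**Theorem 4.1** *Suppose that Assumption 1.2 holds, and start a run from a centre $x$ with $P_0(x)\le\varphi(x_0)$. At any moment, let $T$ be the number of moves made and $x'$ the current centre. Then*
$$P_0(x')\le P_0(x)-2L\rho^2T,\tag{6}$$
*and the number of elementary steps made is at most*
$$C\Big(\frac{\log(2/\epsilon)}{\epsilon}+\frac{\sqrt T}{\epsilon}+\frac T{\sqrt{\bar\beta}}\Big).\tag{7}$$
*Unless interrupted, the run returns an $\epsilon$-saddle point $(\hat u,\hat y)$, with $\|\hat u-x'\|\le5\rho$ and $|\varphi(\hat u)-P_0(x')|\le C\epsilon$. A completed flat run also satisfies $\|x'-u_{x',0}\|\le5\rho$. The constant $C$ depends only on $\kappa,L,M_c$ and an upper bound on $\varphi(x_0)-\inf\varphi$.*

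**Theorem 4.2** [Convergence of the algorithm] *Suppose that Assumption 1.2 holds. For all large $k$, the pair $(u_k,v_k)$ is defined and is an $\epsilon_k$-saddle point. Moreover:*

1. *$(\varphi(u_k))$ converges, every strong cluster point of $(u_k)$ is stationary, and $\epsilon_k=o(N_k^{-2/5})$.*

2. *Let $\theta>1/2$. Suppose either that (4) holds, or that $\{\varphi\le\varphi(x_0)\}$ is compact and (3) holds at each of its stationary points. Then*
$$\epsilon_k=\mathcal O\big(N_k^{-1/\nu(\theta)}\big).$$
*Under (4), this bound is uniform over instances with the same $\theta$, $C_0$ and constants as in Theorem 4.1. If $\theta<5/6$, then in either case $\sum_k\|u_{k+1}-u_k\|<+\infty$, so $(u_k)$ converges strongly to a stationary point.*

3. *Suppose that $\mathcal X,\mathcal Y$ are finite-dimensional and $\varphi$ is coercive. Suppose that $f,g,h,c$ are semialgebraic, or definable in one o-minimal expansion of the real field. Then $\epsilon_k=\mathcal O(N_k^{-2/3})$.*

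For the lower bound, a deterministic method knows $f$, $g$ and $b$. It may query $(h(u),\nabla h(u),c(u),\nabla c(u)^*v)$ at arbitrary pairs $(u,v)$, and all other computation is free.

**Theorem 4.3** [Optimality] *Let $\theta\ge1/2$. There are constants $\kappa,L_h,M_c,C_0,C_1$, depending only on $\theta$, with the following property. For every $\epsilon\in\,]0,1]$ and every deterministic method making at most $\epsilon^{-\nu(\theta)}$ queries, there is a finite-dimensional instance on which its output is not an $\epsilon$-saddle point. This instance satisfies Assumption 1.2 and (4), with $f=0$, linear $c$, $x_0=0$ and $\varphi(0)-\inf\varphi\le C_1$.*

**Remark 4.4** When $f$ is general, uniform regularity does not lower this complexity. Add to the hard instance a variable $w\in\mathcal Y$, replace $c(u)$ by $c(u)+w$, and let $f$ be the indicator of $\{w=0\}$. The new instance is equivalent to the old one and is uniformly regular with $\zeta=1$. We do not claim that the exponent in Theorem 4.2(3) is optimal.

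## 5 Proofs of the Upper Bounds

### 5.1 Preliminary estimates

The function $P_\beta$ is nonincreasing in $\beta$. From $0\le g-g_\beta\le\beta\kappa^2/2$ and strong convexity,
$$0\le P_0-P_\beta\le\beta\kappa^2/2,\qquad\|u_{x,\beta}-u_{x,0}\|\le\kappa\sqrt{\beta/L}.\tag{8}$$

For $\|y\|\le\kappa$, the function $h+\langle c(\cdot)\mid y\rangle$ has an $L$-Lipschitz gradient. Adding its lower quadratic bounds at two points of $\Omega$ gives
$$\langle\nabla h(u)+\nabla c(u)^*y-\nabla h(u')-\nabla c(u')^*y'\mid u-u'\rangle\ge\langle c(u)-c(u')\mid y-y'\rangle-L\|u-u'\|^2.$$
Hence $F$ is $1$-strongly monotone on $\Omega$ for $|\cdot|_\beta$. It is also Lipschitz there, with constant $3+M_c/\sqrt{L\beta}\le\lambda/2$.

Let $A=(L^{-1}\partial f,\beta^{-1}\partial g^*)$. The unique zero of $A+F$ is
$$z_{x,\beta}=\big(u_{x,\beta},\nabla g_\beta(c(u_{x,\beta})-b)\big).$$
Change $x$ or $\beta$, evaluate the new operator at the old zero, and use strong monotonicity. For $\beta'\ge\beta$, this gives
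$$|z_{x',\beta}-z_{x,\beta}|_\beta\le2\sqrt L\|x'-x\|,\qquad|z_{x,\beta'}-z_{x,\beta}|_{\beta'}\le\frac{\kappa(\beta'-\beta)}{\sqrt{\beta'}}.\tag{9}$$

Consider an elementary step from $z\in\Omega$. Write $z^*=z_{x,\beta}$ and $d=\hat z-z$, and drop the index $\beta$ from the norm and its inner product. Then $e\in(A+F)\hat z$ and $|e+\lambda d|\le\lambda|d|/2$. Therefore
$$\begin{aligned}|z^+-z^*|^2&\le|z-z^*|^2-\tfrac2\lambda\langle e\mid\hat z-z^*\rangle+|d+e/\lambda|^2-|d|^2\\&\le|z-z^*|^2-\tfrac2\lambda|\hat z-z^*|^2-\tfrac34|d|^2.\end{aligned}$$
We also have $|z-z^*|^2\le2|\hat z-z^*|^2+2|d|^2$, $\lambda\ge6$ and $|e|\le\frac32\lambda|d|$. Together with strong monotonicity, these give
$$|z^+-z^*|^2\le(1-1/\lambda)|z-z^*|^2,\qquad|\hat z-z^*|\le|e|\le2\lambda|z-z^*|.\tag{10}$$

### 5.2 Proof of Theorem 4.1

*Tracking.* We claim that at every test in (b),
$$|z-z_{x,\beta}|_\beta\le\sqrt L\rho.\tag{11}$$
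By (10), this holds after (a), and so at the first test. By (9), a move raises the distance to at most $7\sqrt L\rho$. Passing from $\beta_j$ to $\beta_{j+1}$ multiplies the norm by at most $\sqrt2$ and shifts the zero by at most $\kappa\sqrt{\beta_1}=\sqrt L\rho$. The distance is then below $11\sqrt L\rho$. The next $5\lambda$ steps multiply it by at most $\exp(-5/2)<1/11$, which proves the claim.

*Descent.* Consider a move from $x$ to $x^+$, and put $\delta=\|x-u_{x,\beta}\|$. By (11), $\delta\ge2\rho$ and $\|x^+-u_{x,\beta}\|\le\delta-\rho$. Testing the definition of $P_\beta(x^+)$ at $u_{x,\beta}$ gives
$$P_\beta(x)-P_\beta(x^+)\ge L\big(\delta^2-(\delta-\rho)^2\big)\ge\tfrac32L\rho\delta\ge3L\rho^2.\tag{12}$$
Since $(\beta_j)$ is nondecreasing, $T\ge1$ moves from the initial centre $x$ give $P_{\beta_T}(x')\le P_0(x)-3L\rho^2T$. Since $\beta_T\kappa^2\le L\rho^2T$, (8) yields (6). In particular, the number of moves is finite.

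*Cost.* Initially $L\|x-u_{x,0}\|^2\le\varphi(x_0)-\inf\varphi$, so the distance to the zero at the start of (a) is at most $C$. By (10) and $\lambda\le C/\epsilon$, parts (a) and (c) take at most $C\epsilon^{-1}\log(2/\epsilon)$ steps. Cycle $j$ of (b) takes at most $C(\epsilon^{-1}j^{-1/2}+\bar\beta^{-1/2})$ steps. Summing over $j\le T+1$ proves (7).

*Output.* In (c), (11) gives $\|x'-u_{x',\beta}\|\le4\rho$. Thus $\|\hat u-x'\|\le5\rho$ by (10), and the assertion on flat runs follows from (8). With $e=(e_1,e_2)$, we have
$$Le_1-2L(\hat u-x')\in\partial f(\hat u)+\nabla h(\hat u)+\nabla c(\hat u)^*\hat y,$$
$$\beta(e_2-\hat y)\in\partial g^*(\hat y)-c(\hat u)+b.$$
These vectors have norms at most $11L\rho\le\epsilon$ and $\sqrt{\beta L}\rho+\beta\kappa\le2\beta\kappa\le\epsilon$. This is (2).

Finally, consider
$$S(u,y)=f(u)+h(u)+\langle c(u)-b\mid y\rangle-g^*(y)+L\|u-x'\|^2-\tfrac\beta2\|y\|^2.$$
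Strong concavity gives $\max_yS(\hat u,y)\le S(\hat z)+\frac\beta2\|e_2\|^2$. Strong convexity gives $P_\beta(x')\ge\min_uS(u,\hat y)\ge S(\hat z)-\frac L2\|e_1\|^2$. Hence
$$0\le\varphi_\beta(\hat u)+L\|\hat u-x'\|^2-P_\beta(x')\le L\rho^2/2,$$
and $|\varphi(\hat u)-P_0(x')|\le C\epsilon$ follows. ∎

### 5.3 Proof of Theorem 4.2

By (6), the values of $P_0$ at the ends of successive runs, whether completed or interrupted, decrease to a limit $\varphi_*\ge\inf\varphi$. Call $P_0(x)-\varphi_*$ the *gap*. A run that starts with gap at most $D$ makes $T\le CD/\epsilon^2$ moves.

Fix a round $k$ and put $n=2^k$. Runs with accuracy $\bar\epsilon$ have bounded cost, so they are completed when $k$ is large. Let $D_k$ be the gap after Step 1. The runs of Step 2 with accuracies at least $\epsilon_k/2$ exhaust the budget. Summing (7) over these dyadic accuracies gives
$$n\le C\big(\epsilon_k^{-1}\log(2/\epsilon_k)+D_k^{1/2}\epsilon_k^{-2}+D_k\epsilon_k^{-5/2}\big).$$
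Therefore
$$\epsilon_k\le C\max\big\{n^{-1}\log n,\ D_k^{1/4}n^{-1/2},\ (D_k/n)^{2/5}\big\}.\tag{13}$$

**Part 1.** Since $D_k\to0$, (13) gives $\epsilon_k=o(N_k^{-2/5})$. Theorem 4.1 then gives $\varphi(u_k)\to\varphi_*$.

Suppose that a subsequence of $(u_k)$ converges strongly to $\bar u$. Along a further subsequence, the bounded sequence $(v_k)$ converges weakly to some $\bar v$, and $\nabla c(u_k)^*v_k\rightharpoonup\nabla c(\bar u)^*\bar v$. The graphs of $\partial f$ and $\partial g$ are sequentially strong-weak closed, so (2) passes to the limit.

**Part 2.** We first show that, for some $C,\eta>0$,
$$\varphi(u)-\varphi_*\le C\operatorname{dist}(0,\partial\varphi(u))^{1/\theta}\quad\text{whenever }\varphi(u)\le\min\{\varphi_*+\eta,\varphi(x_0)\}.\tag{14}$$
Under (4), this holds with $C=C_0$ and $\eta=+\infty$.

In the compact case, suppose that (14) fails. Then there are $w_i\to\bar u$ and $\xi_i\in\partial\varphi(w_i)$ such that $\varphi(w_i)\to\varphi_*$ and $\varphi(w_i)-\varphi_*>i\|\xi_i\|^{1/\theta}$. Thus $\xi_i\to0$. Weak convexity and lower semicontinuity give $\varphi(\bar u)=\varphi_*$ and $0\in\partial\varphi(\bar u)$. This contradicts (3).

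Take $k$ so large that the gap at the start of round $k$ is below $\eta$. At the end of a completed flat run with accuracy $\epsilon$, the vector $2L(x-u_{x,0})\in\partial\varphi(u_{x,0})$ has norm at most $\epsilon$. Since $P_0(x)=\varphi(u_{x,0})+L\|x-u_{x,0}\|^2$, (14) bounds the gap by
$$C(\epsilon^{1/\theta}+\epsilon^2)\le C\epsilon^{1/\theta}.$$
Consequently, each run of Step 1 with accuracy $\epsilon$ makes at most $C\epsilon^{1/\theta-2}$ moves. By (7) it costs at most $C\epsilon^{1/\theta-3}$, where $\theta>1/2$ absorbs the logarithm. So Step 1 completes a run with $\epsilon\le Cn^{-\theta/(3\theta-1)}$, and
$$D_k\le Cn^{-1/(3\theta-1)}.\tag{15}$$
Inserting this in (13) gives
$$\epsilon_k\le C\max\Big\{n^{-\frac{6\theta-1}{12\theta-4}},\ n^{-\frac{6\theta}{15\theta-5}}\Big\}=Cn^{-1/\nu(\theta)}.$$
Under (4), the constants and the threshold on $k$ depend only on the stated quantities.

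Now let $\theta<5/6$. During a run, the centre travels the length $3\rho T$. In Step 1 this is at most $C\min\{D_{k-1},\epsilon^{1/\theta}\}/\epsilon$, and the sum over dyadic $\epsilon$ is at most $CD_{k-1}^{1-\theta}$.

In Step 2, cycle $j$ takes at least $1/(C\epsilon\sqrt j)$ steps, so $T\le C(n\epsilon)^2$. The length of a run is thus at most $C\min\{n^2\epsilon^3,D_k/\epsilon\}$, and the sum over dyadic $\epsilon$ is at most $Cn^{1/2}D_k^{3/4}$.

By (15), both sums decrease geometrically in $k$, because $\frac3{4(3\theta-1)}>\frac12$. The centres therefore have finite total length. Finally, $u_k$ lies within $C\epsilon_k$ of a centre of round $k$, and $\sum_k\epsilon_k<+\infty$.

**Part 3.** It suffices to show that every rising run makes $\mathcal O(1/\epsilon)$ moves, since (7) then bounds its cost by $\mathcal O(\epsilon^{-3/2})$. Only $\mathcal O(1/\epsilon)$ moves occur before $\beta_j$ reaches $\bar\beta$. We bound the number of moves at a fixed $\beta\in\,]0,\bar\epsilon/(2\kappa)]$, uniformly in $\beta$.

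The family $(P_\beta)$ is definable, and $P_\beta$ is $C^1$ with $\nabla P_\beta(x)=2L(x-u_{x,\beta})$. By coercivity and (8), the sets $\{P_\beta\le\varphi(x_0)\}$ lie in one bounded set. For $t\in[\min P_\beta,\varphi(x_0)]$, let
$$m_\beta(t)=\min\{\|\nabla P_\beta(x)\|:P_\beta(x)=t\}.$$

We use two standard facts [7]. A definable family of nonempty sets has a definable selection. Also, each member of a definable family of functions of one variable is $C^1$ and monotone on the open intervals left after removing a uniformly bounded number of points.

Select a minimizer $\Gamma_\beta(t)$ definably in $(\beta,t)$. Remove boundedly many points, including the endpoints, so that $m_\beta$ and all coordinates of $\Gamma_\beta$ are $C^1$ and monotone on each remaining interval. Differentiating $P_\beta(\Gamma_\beta(t))=t$ gives $1\le m_\beta(t)\|\Gamma_\beta'(t)\|$. The coordinates are bounded and piecewise monotone, so
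$$\int\frac{dt}{m_\beta(t)}\le\int\|\Gamma'_\beta(t)\|\,dt\le C,$$
with $C$ independent of $\beta$.

Consider a move from $x$ to $x^+$, with values $t=P_\beta(x)$ and $t^+=P_\beta(x^+)$, and with $\delta$ as in (12). By (9), $\|x^+-u_{x^+,\beta}\|\le\delta+5\rho\le4\delta$. If $[t^+,t]$ contains no removed point, monotonicity gives $m_\beta\le8L\delta$ on it. Then (12) gives
$$\int_{t^+}^t\frac{ds}{m_\beta(s)}\ge\frac\rho6.$$
The intervals $[t^+,t]$ have disjoint interiors, and each removed point belongs to at most two of them. Hence there are $\mathcal O(1/\rho)$ moves. ∎

## 6 Proof of the Lower Bound

The instance couples two chains. The first keeps the slope of $\varphi$ large, and the second excludes $\epsilon$-saddle points. Finishing the first chain switches off the nonconvex terms of both.

### 6.1 Two types of chain

Fix a smooth nonincreasing function $a$, equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,+\infty[$. Fix a smooth $\omega$ supported in $[-1,1]$, with $\omega(0)=0$, $\omega'(0)=1$ and $\|a'\|_\infty\|\omega\|_\infty\le1/4$. Let $\gamma>0$ be a small absolute constant. Given integers $n,m,Q\ge1$, put $R=\sqrt m/\gamma$ and $\Lambda=R^2/\gamma$.

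The variables are $\tau\in\mathbb R^Q$ and $x=(x_{q,i})_{q\le Q,\,i\le m}$, with $x_{q,i}\in\mathbb R^{3n}$. Let $Jx$ list the differences of consecutive entries within each $x_{q,i}$, multiplied by $nR$. The least singular value of the difference matrix is $2\sin(\pi/(6n))\ge1/n$. Therefore
$$\|J\|\le2nR,\qquad\|J^*v\|\ge R\|v\|,\qquad\operatorname{dist}(x,\ker J)\le\|Jx\|/R.\tag{16}$$

Let $s_{q,i}$ and $t_{q,i}$ be $n^{-1/2}$ times the sums of the first $n$ and the last $n$ entries of $x_{q,i}$. Define
$$H_q(x,\tau)=\sum_{i\le m}\Big(\frac{t_{q,i}^2}8-s_{q,i}\Big)+\sum_{i<m}a(t_{q,i})\,\omega(s_{q,i+1})+(a(t_{q,m})-1)\,\omega(\tau_q),$$
$$K(\tau)=\tfrac12\|\tau_-\|^2+\sum_q\Big(\omega(\tau_q)-\int_0^{\tau_q}a(-1-r)\,a(r-4\Lambda)\,dr\Big),$$
where $\tau_-$ is the negative part of $\tau$.

A chain of **type I** has $Q=1$ and $h=K+H_1$. A chain of **type II** has
$$h(x,\tau)=K(\tau)+\tfrac12(\|x\|-R)_+^2+\sum_q\chi_q(\tau)H_q(\Pi(x),\tau),$$
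where
$$\chi_q(\tau)=a\Big(\sum_{q'<q}(4-\tau_{q'}/\Lambda)_+^2+(\tau_q/\Lambda-1)_+^2\Big),\qquad\Pi(x)=\frac x{\|x\|}\int_0^{\|x\|}a(r/R-2)\,dr.$$

The $\chi_q$ have disjoint supports. Their gradients are bounded by $C/\Lambda$ and are $C/\Lambda^2$-Lipschitz. The map $\Pi$ is the identity on $B(0;2R)$, and $\|\Pi(x)\|\le\min\{\|x\|,3R\}$. Its derivative is bounded by $1$ and is $C/R$-Lipschitz, and $\Pi'(x)x=\vartheta\Pi(x)$ for some $\vartheta\in[0,1]$. Thus $|H_q(\Pi(x),\tau)|\le CR^2$, with a gradient that is bounded by $CR$ and is $C$-Lipschitz. Here and in the next proof, $C$ does not depend on $\gamma$.

**Lemma 6.1** *Let $\gamma$ be small enough. Suppose that $\|\nabla_xh+J^*v\|\le1/12$ and $\tau_Q<4\Lambda$. For type II, suppose also that $\langle v\mid Jx\rangle\ge\|Jx\|-2m$. Then $\partial h/\partial\tau_q\le-1/2$, where $q$ is the least index with $\tau_q<4\Lambda$.*

*Proof.* We first show that
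$$\|\nabla_xH_q+J^*v\|\le1/4\quad\Longrightarrow\quad t_{q,m}\ge1.\tag{17}$$
Otherwise, take the least $i$ with $t_{q,i}<1$. Let $d$ have entries $n^{-1/2}$ on $x_{q,i}$ and zero elsewhere. Then $Jd=0$, $\|d\|=\sqrt3$ and
$$\langle\nabla_xH_q\mid d\rangle\le-1+\tfrac14+\tfrac14<-\tfrac{\sqrt3}4,$$
which is a contradiction.

When $t_{q,m}\ge1$, the terms $\omega(\tau_q)$ cancel in $K+H_q$, and $\partial(K+H_q)/\partial\tau_q\le-1$. This settles type I.

For type II with $\tau_q>\Lambda$, we have directly $\partial h/\partial\tau_q\le-1+CR^2/\Lambda=-1+C\gamma\le-1/2$.

Suppose then that $\tau_q\le\Lambda$. We have $\chi_q=1$ and $\nabla\chi_q=0$, and the other $\chi_{q'}$ vanish nearby. Put $\ell=(1-R/\|x\|)_+$, with $\ell=0$ at $x=0$. For every $x'$,
$$\langle\nabla_xH_q(x',\tau)\mid x'\rangle\ge\tfrac14\|t_q(x')\|^2-\sqrt m\|x'\|-Cm.$$
Taking the inner product of $\nabla_xh+J^*v$ with $x$ therefore gives
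$$\ell\|x\|^2+\tfrac\vartheta4\|t_q(\Pi(x))\|^2+\|Jx\|\le2\gamma R\|x\|+C\gamma^2R^2.$$
For small $\gamma$ this excludes $\|x\|\ge2R$, where $\ell\ge1/2$. Hence $\Pi$ is the identity near $x$, and $\|t_q\|^2+\|Jx\|\le C\gamma R^2$.

Let $E=\{x'\in\ker J:x'_{q,i}=0\text{ for all }i\}$. On $\ker J$ we have $\|x'_{q,i}\|=\sqrt3|t_{q,i}(x')|$. So (16) gives $\operatorname{dist}(x,E)\le C\sqrt\gamma R\le R/2$.

The vector $d=\operatorname{proj}_Ex$ is orthogonal to $\nabla_xH_q$ and to $J^*v$. Testing with $d$ gives $\ell\|d\|\le1/12$. If $\ell>0$, then $\|d\|\ge\|x\|/2$. Thus $\ell\|x\|\le1/6$ in all cases. The hypothesis of (17) holds, and we conclude as for type I. ∎

From now on $\gamma\le1/4$ is fixed. Write $h=h^c+h^b$, with convex part
$$h^c=\tfrac12\|\tau_-\|^2+\begin{cases}2m+\sum_i(t_{1,i}^2/8-s_{1,i})&\text{(type I)},\\ \tfrac12(\|x\|-R)_+^2&\text{(type II)}.\end{cases}$$
By the bounds above, both parts have $C$-Lipschitz gradients, and
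$$|h^b|+\|\nabla h^b\|^2\le CmQ.\tag{18}$$

**Lemma 6.2** *The convex function $\Xi=h^c+\|Jx\|$ has minimum $0$, and $\operatorname{dist}(0,\partial\Xi)\ge C^{-1}\min\{\sqrt\Xi,\sqrt m\}$.*

*Proof.* For type II, the $x$-part of a subgradient is $\ell x+J^*v$, with $\langle x\mid J^*v\rangle=\|Jx\|\ge0$. If $Jx\ne0$, then $\|v\|=1$, so its norm is at least $R$. If $Jx=0$, the whole subgradient has squared norm at least $\ell^2\|x\|^2+\|\tau_-\|^2=2\Xi$.

For type I, the linear form $\sum_i(t_{1,i}-s_{1,i})$ vanishes on $\ker J$. By (16), its absolute value is at most $\sqrt{2m}\|Jx\|/R\le\|Jx\|/2$. Hence
$$\Xi\ge\tfrac12\|\tau_-\|^2+\tfrac18\sum_i(t_{1,i}-4)^2+\tfrac12\|Jx\|,$$
and the two sides have the same nonempty zero set. By (16), the distance to this set is at most $C(\sqrt\Xi+\Xi/R)$. By convexity, every subgradient has norm at least $\Xi$ divided by that distance. ∎

**The zero-chain property.** Split each $x_{q,i}$ into *cells*: its first $n$ entries, then each middle entry separately, then its last $n$ entries. Order these lexicographically in $(q,i)$, and insert the cell $\tau_q$ after $x_{q,m}$. Assign each row of $J$ to the cell of its later entry. There are more than $nmQ$ cells, and the last is $\tau_Q$.

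If $(x,\tau,v)$ vanishes beyond cell $k$, then $Jx$, $J^*v$ and $\nabla h$ vanish beyond cell $k+1$. This is clear for $J$ and $J^*$, and radial terms contribute only multiples of $x$. For the remaining terms, consider a cell that vanishes together with its predecessor.

- The derivative in $s_{q,i}$, for $i>1$, has the factor $-1+a(0)\omega'(0)=0$.
- The derivative in $s_{q,1}$, for $q>1$, vanishes because $\chi_q=0$.
- The derivative in $t_{q,i}$ vanishes because $a'(0)=0$.
- The derivative in $\tau_q$ vanishes because $\omega'(0)=1$, $a(0)=1$, and each $\chi_{q'}$ is locally independent of $\tau_q$.

### 6.2 Proof of Theorem 4.3

*Parameters.* Choose $\Delta$ and the second chain as follows.

| | $\Delta$ | type | $n_2$ | $m_2$ | $Q_2$ |
|---|---|---|---|---|---|
| $\theta\le5/6$ | $\epsilon^{4/(6\theta-1)}$ | I | $\lceil\Delta^{-1/2}\rceil$ | $\lceil\Delta/\epsilon^2\rceil$ | $1$ |
| $\theta>5/6$ | $\epsilon^{5/(6\theta)}$ | II | $\lceil\epsilon^{-1/2}\rceil$ | $\lceil1/\epsilon\rceil$ | $\lceil\Delta/\epsilon\rceil$ |

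Set $\sigma_1=\Delta^\theta$ and $\sigma_2=12\epsilon$. The first chain is of type II, with $n_1=\lceil1/\sigma_1\rceil$, $m_1=1$ and $Q_1=\lceil\Delta/\sigma_1^2\rceil$.

We have $\sigma_1^2\le\Delta\le1$. Also $\Delta\ge\epsilon^2$ in the first row and $\Delta\ge\epsilon$ in the second. Substitution gives, for $i=1,2$,
$$\sigma_i^2m_iQ_i\le C\Delta,\qquad\sigma_i\|J_i\|\le C,\qquad\sigma_i\sqrt{m_i}\ge\sigma_1,\qquad n_im_iQ_i\ge\epsilon^{-\nu(\theta)}.\tag{19}$$

*The instance.* Write $u=(u^1,u^2)$ with $u^i=\sigma_i(x^i,\tau^i)$, and let $r=\tau^1_{Q_1}$. Put
$$B(u)=\sum_i\sigma_i^2h_i^b(u^i/\sigma_i).$$
By (18) and (19), $|B|+\|\nabla B\|^2\le C\Delta$. Take $W=C'\Delta/\sigma_1^2$, with the constant $C'$ so large that $W\ge4\Lambda_1$ and $\|a'\|_\infty\sup|B|\le W\sigma_1^2/2$. Define
$$\Psi(r)=\int_r^\infty\min\{s_+,1,(2W+1-s)_+\}\,ds,$$
$$\varphi(u)=\sum_i\sigma_i^2\,\Xi_i(u^i/\sigma_i)+\sigma_1^2\Psi(r)+a(r/W-1)B(u).$$

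This has the form (1), with $f=0$, $b=0$, $c(u)=(\sigma_i^2J_ix^i)_{i=1,2}$ and $g(y^1,y^2)=\|y^1\|+\|y^2\|$. By (19), $\|\nabla c\|\le C$. Since $W\sigma_1\ge C'\sqrt\Delta$, the smooth part has a $C$-Lipschitz gradient.

The last term of $\varphi$ has absolute value at most $\frac12\sigma_1^2\min\{W,(2W-r)_+\}\le\sigma_1^2\Psi(r)$, so $\varphi\ge0$. The value $0$ is attained with $r\ge2W+1$. Also $\varphi(0)\le C\Delta$.

*The Łojasiewicz inequality.* We claim that, everywhere,
$$\operatorname{dist}(0,\partial\varphi(u))\ge C^{-1}\min\{\sigma_1,\sqrt{\varphi(u)}\}.\tag{20}$$

- If $r<4\Lambda_1$, the factor $a(r/W-1)$ equals $1$ nearby. Since $\Psi'\le0$, Lemma 6.1 for the first chain bounds every subgradient below by $\sigma_1/12$ in norm.
- If $4\Lambda_1\le r\le2W$, then $\Psi'=-1$ and $\partial h_1^b/\partial r\le0$. The choice of $W$ gives $\partial\varphi/\partial r\le-\sigma_1^2/2$. Every subgradient therefore has norm at least $\sigma_1/2$.
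- If $r>2W$, the last term vanishes and $\Psi(r)=\frac12(2W+1-r)_+^2$. The three remaining terms depend locally on separate variables, so Lemma 6.2 and (19) give (20).

On $\{\varphi\le\varphi(0)\}$ we have $\varphi\le C\Delta\le C$. Since $\sigma_1=\Delta^\theta$ and $\theta\ge1/2$, (20) implies (4), with $C_0$ depending only on $\theta$.

*The resisting oracle.* Embed the primal and dual spaces of chain $i$ in Euclidean spaces of sufficiently large dimension, by isometries $U_i$ and $V_i$. With $U=U_1\oplus U_2$ and $V=V_1\oplus V_2$, replace $h$ by $h\circ U^*$ and $c$ by $VcU^*$. Keep $g$ equal to the sum of the two norms. All the bounds above are preserved, and $g$ does not depend on the isometries.

At the $k$-th query, choose the columns belonging to cell $k$ of each chain. Take them orthogonal to all earlier columns and to the first $k$ queries. In chain coordinates, the $k$-th query then vanishes from cell $k$ onwards. As long as $r=0$, the gradient of the smooth part consists of the two scaled chain gradients. By the zero-chain property, each answer is determined by the columns already chosen.

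Treat the output $(u,v)$ as one more query, and choose all remaining columns orthogonal to every query. By (19), the output has $\tau^1_{Q_1}=\tau^2_{Q_2}=0$.

Suppose that the output is an $\epsilon$-saddle point, and put $v'=V_2^*v^2$. The second inclusion in (2) gives
$$\|\nabla h_2(x^2,\tau^2)+(J_2^*v',0)\|\le\epsilon/\sigma_2=1/12.\tag{21}$$
The first inclusion gives $\langle v'\mid J_2x^2\rangle\ge\|J_2x^2\|-2\epsilon/\sigma_2^2$, and $\epsilon/\sigma_2^2\le m_2$ for type II. Lemma 6.1 now yields a $\tau$-derivative of $h_2$ that is at most $-1/2$. This contradicts (21). ∎
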